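# How Much Can Expert Heterogeneity Help Classification? Minimax Excess Risk in Contaminated Mixtures of Multinomial Logistic Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A contaminated mixture of experts combines a frozen classifier with a trainable adapter. Yan, Le, Pham, Nguyen and Ho (2026) recommend giving the two experts different activations, on the basis of parameter estimation rates. We ask what this choice gains in classification error.

We consider single-neuron logits with regular analytic activations, a reference class with zero weight, and a large compact parameter set. The inputs are bounded, have dimension at least two, and have a bounded density that is bounded below near the origin. No margin condition is assumed.

With two classes, the minimax excess risk has exact order $n^{-1/2}$ when the experts share an odd activation, and exact order $n^{-3/5}$ for the linear–tanh pair. No pair of regular activations does better than $n^{-2/3}$, and we construct an adapter that attains this rate. For any number of classes, the linear–tanh pair is polynomially faster than both linear–linear and tanh–tanh, and the $n^{-2/3}$ barrier persists when the frozen weights have rank one. The maximum likelihood classifier attains all the upper bounds, without logarithmic factors.

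## 1 Introduction

A mixture of experts (MoE) averages several predictors with input-dependent weights [1]. In a contaminated MoE, one predictor is a frozen pre-trained model and the other is an adapter fitted to a new task. Parameter estimation in this model was first analyzed for regression [2, 3].

Yan et al. [4] extended the analysis to multinomial logistic experts. When the two experts have the same functional form, their rates deteriorate as the adapter approaches the frozen expert. When the forms differ, they obtain $n^{-1/2}$ up to logarithms. They therefore advise pairing, for example, a linear frozen expert with a tanh adapter.

This compares the parameters of two different models, and it assigns the same rate to every heterogeneous pair. For misclassification, the density bound of [4] gives an excess risk of $n^{-1/2}$ up to logarithms in both regimes. It leaves open whether heterogeneity improves classification, how large the improvement can be, and whether the choice of activation matters.

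**Contributions.** We answer these questions for two classes, and in part for more, under the assumptions of Section 2.1.

*1. Homogeneous-expert regime.* An adapter can cancel the frozen expert's preference between two classes at every input. This forces the rate $n^{-1/2}$ for odd activations, and for all regular activations when there are at least four classes. Merging of the experts, the difficult case in [4], is harmless here. For activations with positive derivative, the excess risk near merging is $O(1/n)$ (Theorem 1).

*2. Heterogeneous-expert regime.* For two classes, we define the *contact order* $m$ of two activations, which measures how exactly they can cancel. When $m$ is finite the rate is $n^{-(m+1)/(2m)}$, and it is minimax optimal if the model contains an extremal cancellation (Theorem 2).

The gate always permits $m\ge3$. This gives the barrier $n^{-2/3}$, which we show is attained (Theorem 3). The linear–tanh pair has $m=5$ (Theorem 4), and its least favorable instance comes from the expansion

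$$
\tanh\frac t2-\sqrt5\,\tanh\Big(\frac12\tanh\frac t{\sqrt5}\Big)=-\frac{t^5}{3000}+O(t^7).
$$

**Table 1.** Minimax excess risk for $K$ classes and a large compact parameter set.

| Activations | $K=2$ | General $K$ |
|---|---|---|
| Equal and odd (Thm. 1) | $\asymp n^{-1/2}$ | $\asymp n^{-1/2}$ |
| Linear and tanh, in either order (Thm. 4) | $\asymp n^{-3/5}$ | $\lesssim n^{-1/2-c}$ for some $c>0$ |
| Linear frozen expert, best adapter (Thm. 3) | $\asymp n^{-2/3}$ | not determined |
| Any regular pair (Thm. 3) | $\gtrsim n^{-2/3}$ | $\gtrsim n^{-2/3}$ for rank-one frozen weights |

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that may depend on the model, the input law and the parameter set, but not on $n$. Lower bounds are for large $n$. For an analytic function $g$, $\operatorname{ord}_x g$ is the smallest order of a derivative of $g$ that is nonzero at $x$. Thus it is $0$ when $g(x)\neq0$ and $\infty$ when $g\equiv0$.

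## 2 Preliminaries

Section 2.1 describes the model and earlier work. Section 2.2 reduces its classification risk to orders of vanishing.

### 2.1 Problem Setup

We observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times\{1,\dots,K\}$, where $d,K\ge2$. Given $X=x$, the label has law

$$
p_G(i|x)=(1-\omega(x))\,f_0(i|x)+\omega(x)\,f(i|x,\eta),\qquad
\omega(x)=\frac{e^{\beta^\top x+\tau}}{1+e^{\beta^\top x+\tau}}, \tag{1}
$$

where

$$
f_0(i|x)=\frac{e^{\phi_0(\eta_{0i}^\top x)}}{\sum_l e^{\phi_0(\eta_{0l}^\top x)}},\qquad
f(i|x,\eta)=\frac{e^{\phi(\eta_i^\top x)}}{\sum_l e^{\phi(\eta_l^\top x)}}.
$$

The frozen expert $f_0$ and the activation $\phi$ are known, and $G=(\beta,\tau,\eta)$ is unknown. This is the model of [4], with experts of the form used in its experiments.

**Assumptions.**

*(i) Activations.* Both activations are *regular*: they are real analytic on $\mathbb R$, have positive derivative at $0$, and take their value at $0$ nowhere else. The identity, tanh, sigmoid and GELU are regular. Additive constants do not affect (1), so we normalize $\phi_0(0)=\phi(0)=0$.

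*(ii) Parameters.* The vectors $\eta_{01},\dots,\eta_{0K}$ are distinct. We fix $\eta_{0K}=\eta_K=0$, the reference-class convention of the heterogeneous analysis in [4]. The free coordinates of $G$ range over a compact set $\Xi$. A statement holds *for large $\Xi$* if it holds whenever $\Xi$ contains a sufficiently large ball about the origin. Each lower bound in fact needs only one particular point in the interior of $\Xi$.

*(iii) Inputs.* $X$ has a bounded density supported in a closed ball $\mathcal X$. The density is bounded away from zero on $\mathcal X_0=\{\|x\|\le r_0\}$ for some $r_0>0$.

**Maximum likelihood classification.** Let $\widehat G_n$ maximize the likelihood over $\Xi$, and let $\widehat\psi_n(x)\in\arg\max_i p_{\widehat G_n}(i|x)$. The excess risk of a classifier $\psi$ and the minimax excess risk are

$$
\mathcal E_G(\psi)=\mathbb E_X\Big[\max_i p_G(i|X)-p_G(\psi(X)|X)\Big],\qquad
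\mathcal R_n=\inf_{\psi_n}\sup_{G\in\Xi}\mathbb E_G\,\mathcal E_G(\psi_n).
$$

The infimum is over all classifiers built from the sample. They may also use the law of $X$.

**Related work.** The closest paper is [4]. Other analyses of multinomial logistic MoE [5–7] concern densities, parameters and model selection. The prediction bounds of [8, 9] concern regression.

Classification rates faster than $n^{-1/2}$ are usually derived from an assumed margin condition [10]. Audibert and Tsybakov [11] showed how that condition combines with a uniform estimation bound, and we use their argument. Abramovich, Grinshtein and Levy [12] treat a single multinomial logistic model, with and without an assumed margin. Here the margin exponent is determined by the architecture, and the problem is to find it.

**Main challenges.**

*1. No identifiability.* We need uniform accuracy of $p_{\widehat G_n}$ even where $G$ cannot be estimated. We obtain it from analyticity, and we use no theorem of [4].

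*2. Global control of cancellations.* A Taylor expansion shows that linear and tanh experts can cancel to order five. A matching upper bound must exclude order six at every input and every parameter value.

### 2.2 Fundamental Statistical Properties

Write $g_{ij}(x,G)=p_G(i|x)-p_G(j|x)$, and let $\|\cdot\|_\infty$ denote the maximum over $\mathcal X$ and over classes. The next three propositions hold under assumption (iii) for any model whose class probabilities are positive and jointly analytic in $(x,G)$ on a whole Euclidean space. They combine standard tools, which are credited in their proofs in Appendix B.

**Proposition 1 (Uniform estimation).** For every $r>0$,

$$
\sup_{G\in\Xi}\mathbb E_G\|p_{\widehat G_n}-p_G\|_\infty^r\lesssim n^{-r/2}.
$$

**Proposition 2 (Upper bound).** One always has $\sup_{G\in\Xi}\mathbb E_G\mathcal E_G(\widehat\psi_n)\lesssim n^{-1/2}$. Let $\Xi'\subseteq\Xi$ be compact and let $m\ge1$. If $\operatorname{ord}_xg_{ij}(\cdot,G)\le m$ for all $i\ne j$, $x\in\mathcal X$ and $G\in\Xi'$, then

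$$
\sup_{G\in\Xi'}\mathbb E_G\mathcal E_G(\widehat\psi_n)\lesssim n^{-(m+1)/(2m)}.
$$

Such a finite $m$ exists if no $g_{ij}(\cdot,G)$ with $i\neq j$ and $G\in\Xi'$ vanishes identically.

**Proposition 3 (Lower bound).** Let $G_\circ$ and $x_0$ be interior points of $\Xi$ and $\mathcal X_0$ with $\nabla_Gg_{ij}(x_0,G_\circ)\ne0$. Let $\ell$ be a nonconstant affine function vanishing at $x_0$, and let $m\ge2$. Suppose there are $c,C>0$ such that, for $x$ near $x_0$ with $\ell(x)>0$,

$$
|g_{ij}(x,G_\circ)|\le C\ell(x)^m,\qquad g_{jl}(x,G_\circ)\ge c\,\ell(x)\quad\text{for all }l\notin\{i,j\}.
$$

Then $\mathcal R_n\gtrsim n^{-(m+1)/(2m)}$. If in addition $g_{ij}(\cdot,G_\circ)\equiv0$, then $\mathcal R_n\gtrsim n^{-1/2}$.

## 3 Convergence Analysis of the Classification Risk

We treat equal activations in Section 3.1 and general pairs in Section 3.2. The proofs are in Appendix A.

### 3.1 Homogeneous-expert regime

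**Theorem 1.** Let $\phi_0=\phi$.

(i) Suppose that $\phi$ is odd, or that $K\ge4$, or that $K=3$ and $\eta_{01}+\eta_{02}\ne0$. Then $\mathcal R_n\asymp n^{-1/2}$ for large $\Xi$.

(ii) If $\phi'>0$ on $\mathbb R$, there is $r>0$ such that $\mathbb E_G\mathcal E_G(\widehat\psi_n)\lesssim n^{-1}$ uniformly over $G\in\Xi$ with $\|\eta-\eta_0\|\le r$.

Part (i) covers linear, tanh and sigmoid experts for every $K$. It also covers GELU experts with the frozen weights used in the experiments of [4]. Its hard instance is an adapter that copies the frozen expert with two labels exchanged. By part (ii), the parameters near merging are easy for classification.

### 3.2 Heterogeneous-expert regime

For $K=2$, put $A=\tanh(\phi_0/2)$ and $B=\tanh(\phi/2)$. Then

$$
g_{12}(x,G)=(1-\omega(x))\big[A(\eta_{01}^\top x)+e^{\beta^\top x+\tau}B(\eta_1^\top x)\big]. \tag{2}
$$

This suggests the following quantity, which depends only on the activations.

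**Definition 1 (Contact order).**

$$
m(\phi_0,\phi)=\sup_{t_0,b,\tau,\lambda\in\mathbb R}\ \operatorname{ord}_{t_0}\big[t\mapsto A(t)+e^{bt+\tau}B(\lambda t)\big]. \tag{3}
$$

**Theorem 2.** Let $K=2$ and $m=m(\phi_0,\phi)<\infty$. For every compact $\Xi$,

$$
\sup_{G\in\Xi}\mathbb E_G\mathcal E_G(\widehat\psi_n)\lesssim n^{-(m+1)/(2m)}.
$$

If the supremum in (3) is attained with $|t_0|<r_0\|\eta_{01}\|$, then $\mathcal R_n\asymp n^{-(m+1)/(2m)}$ for large $\Xi$.

The condition on $t_0$ asks that the inputs reach the place where the cancellation occurs. In all our examples $t_0=0$, so it holds automatically. We next find the limit of what a change of activation can achieve.

**Theorem 3.** The following hold for large $\Xi$.

(i) If the matrix $\eta_0$ has rank one, then $\mathcal R_n\gtrsim n^{-2/3}$ for every pair of regular activations.

(ii) If $K=2$, $\phi_0(t)=t$ and $\phi(t)=2\operatorname{artanh}(te^{-t^4})$, then $\mathcal R_n\asymp n^{-2/3}$.

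(iii) For $K=2$ and every integer $m\ge3$, some regular pair has $\mathcal R_n\asymp n^{-(m+1)/(2m)}$.

The rank condition is automatic for $K=2$, and the three-class frozen weights in [4] also satisfy it. The barrier arises because the adapter's weights can cancel the linear term of the frozen class gap, after which the slope of the gate can cancel the quadratic term.

The heterogeneous pair tested in [4] lies strictly between the two extremes.

**Theorem 4.** Let one activation be the identity and the other be tanh.

(i) For every $K$ and every compact $\Xi$, there is $c>0$ with $\sup_{G\in\Xi}\mathbb E_G\mathcal E_G(\widehat\psi_n)\lesssim n^{-1/2-c}$.

(ii) The contact order is $5$, and it is attained at $t_0=0$. Hence $\mathcal R_n\asymp n^{-3/5}$ for $K=2$ and large $\Xi$.

With a linear frozen expert, the lower bound in (ii) arises at $\beta=0$, $\tau=\frac12\log5$, $\eta_1=-\eta_{01}/\sqrt5$.

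Finally, any gain in the exponent must shrink as the adapter becomes wider.

**Proposition 4.** Let $K=2$ and $\phi_0(t)=t$. Replace the adapter's first logit by $\sum_{l=1}^Nc_l\,\phi(v_l^\top x)$, where $\phi$ is regular and the $c_l,v_l$ are unknown. Then $\mathcal R_n\gtrsim n^{-1/2-1/(2N+2)}$ for large $\Xi$.

## 4 Conclusion

Heterogeneity can improve classification by preventing the two experts from cancelling. In the binary model, reaching worst-case excess risk $\varepsilon$ takes on the order of $\varepsilon^{-2}$ samples with equal odd activations, $\varepsilon^{-5/3}$ with the linear–tanh pair, and $\varepsilon^{-3/2}$ with the best regular pair. As in [4], each rate refers to a correctly specified model.

Several exact exponents remain open. We have not determined the contact order of the linear–GELU pair. Nor have we found the linear–tanh exponent for $K\ge3$ or for a trainable reference weight $\eta_K$. We also do not know whether frozen weights of higher rank can break the $n^{-2/3}$ barrier.

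## Appendix A. Proofs of the Main Results

For $i<K$ and $j\ne i$, writing $f_i=f(i|x,\eta)$, differentiation gives

$$
\nabla_{\eta_i}g_{ij}(x,G)=\omega(x)\,f_i(1-f_i+f_j)\,\phi'(\eta_i^\top x)\,x. \tag{4}
$$

This is nonzero whenever $x\ne0$ and $\eta_i^\top x$ is close enough to $0$.

### A.1 Homogeneous-expert regime

**Proof of Theorem 1(i).** The upper bound is in Proposition 2. For $K=2$ and odd $\phi$, the point $G_\circ=(0,0,-\eta_0)$ gives $g_{12}\equiv0$. By (4), Proposition 3 applies at any small $x_0\neq0$.

Now let $K\ge3$. We find distinct $i,j<K$ and arbitrarily small $x_0\ne0$ such that

$$
f_0(i|x_0)+f_0(j|x_0)>2f_0(l|x_0)\qquad\text{for all }l\notin\{i,j\}. \tag{5}
$$

We use $e^{\phi(t)}=1+\phi'(0)t+O(t^2)$ and take $x_0$ to be a small positive multiple of a vector $v$, chosen as follows.

- If $K\ge4$, choose $v$ so that the numbers $\eta_{0l}^\top v$ are distinct. Class $K$ cannot be among both the two largest and the two smallest. After replacing $v$ by $-v$ if needed, the two largest belong to classes $i,j<K$.
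- If $K=3$ and $\eta_{01}+\eta_{02}\ne0$, take $(i,j)=(1,2)$ and $v=\eta_{01}+\eta_{02}$.
- If $K=3$, $\eta_{02}=-\eta_{01}$ and $\phi$ is odd, take $(i,j)=(1,2)$ and $v=\eta_{01}$. Then (5) reads $\cosh\phi(\eta_{01}^\top x_0)>1$.

Let $G_\circ$ have $\beta=0$ and $\tau=0$, and let its $\eta$ be $\eta_0$ with columns $i,j$ exchanged. Then $g_{ij}(\cdot,G_\circ)\equiv0$, and (5) gives $g_{jl}(x_0,G_\circ)>0$ for $l\notin\{i,j\}$. Proposition 3 and (4) finish the proof. ∎

**Proof of Theorem 1(ii).** At $\eta=\eta_0$ we have $p_G=f_0$. Since $\phi'>0$, a zero of $g_{ij}$ satisfies $\eta_{0i}^\top x=\eta_{0j}^\top x$. At such a point, $\nabla_xg_{ij}$ is a positive multiple of $\eta_{0i}-\eta_{0j}\ne0$.

Thus $|g_{ij}|+\|\nabla_xg_{ij}\|>0$ on $\mathcal X$. By compactness, this persists for $\eta$ near $\eta_0$, uniformly over bounded $(\beta,\tau)$. Apply Proposition 2 with $m=1$. ∎

### A.2 Heterogeneous-expert regime

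#### A.2.1 Proof of Theorem 2

Write $w=\eta_{01}$, and let $F(x)$ be the bracket in (2). The order of $F$ at a point $x_0$ is at most the order of its restriction to any line through $x_0$.

If $w^\top x_0\ne0$, restrict $F$ to the line $x=tx_0/(w^\top x_0)$. If $w^\top x_0=0$ and $F(x_0)=0$, regularity forces $\eta_1^\top x_0=0$, and we restrict to $x=x_0+tw/\|w\|^2$. Both restrictions have the form in (3). Hence $\operatorname{ord}_{x_0}F\le m$ everywhere, and Proposition 2 gives the upper bound.

For the lower bound, let $(t_0,b,\tau,\lambda)$ attain (3). Put $G_\circ=(bw,\tau,\lambda w)$ and $\ell(x)=w^\top x-t_0$. Since $d\ge2$ and $|t_0|<r_0\|w\|$, there is an interior point $x_0\ne0$ of $\mathcal X_0$ with $\ell(x_0)=0$. Near it, $g_{12}=O(|\ell|^m)$, and $m\geq3$ by Lemma 1 below.

If $t_0=0$, the gradient condition follows from (4). If $t_0\ne0$, then $\partial_\tau g_{12}(x_0,G_\circ)=-(1-\omega(x_0))A(t_0)\ne0$. Proposition 3 applies in both cases. ∎

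#### A.2.2 Proof of Theorem 3

We first eliminate the gate from (3). Both $A$ and $B$ have the sign of their argument and a simple zero at $0$. So for $\lambda<0$, the function $R_\lambda(t)=-A(t)/B(\lambda t)$ is positive and analytic on $\mathbb R$. Put $D_\lambda=-(\log R_\lambda)''$.

**Lemma 1.** For fixed $t_0$, the supremum in (3) over $(b,\tau,\lambda)$ equals

$$
2+\mathbf 1\{t_0=0\}+\sup_{\lambda<0}\operatorname{ord}_{t_0}D_\lambda .
$$

In particular $m(\phi_0,\phi)\ge3$. Exchanging the activations preserves the contact order and whether it is attained at $0$.

*Proof.* For $\lambda\ge0$, the function in (3) has only a simple zero at $0$. For $\lambda<0$ it equals $B(\lambda t)\,(e^{bt+\tau}-R_\lambda(t))$. The first factor contributes $\mathbf 1\{t_0=0\}$. The second has the order of $\log R_\lambda(t)-bt-\tau$. This order is largest when $bt+\tau$ is the tangent line at $t_0$, and it then equals $2+\operatorname{ord}_{t_0}D_\lambda$. Exchanging the activations inverts the ratio and rescales $t$. ∎

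**Part (i).** Write $\eta_{0l}=a_lw$, where $a_1\ne0=a_K$, and put $t=w^\top x$. Let $G_\circ$ have $\tau=0$, $\beta=bw$ and $\eta_l=\lambda_lw$. Then

$$
g_{lK}=(1-\omega)\big[U_l(t)+e^{bt}V_l(t)\big],
$$

where

$$
U_l(t)=\frac{\phi_0'(0)a_l}{K}\,t+O(t^2),\qquad V_l(t)=\frac{\phi'(0)\lambda_l}{K}\,t+O(t^2).
$$

Choose the $\lambda_l$ so that $\phi_0'(0)a_l+\phi'(0)\lambda_l$ equals $0$ for $l=1$ and $-1$ for $1<l<K$. The coefficient of $t^2$ in $U_1+e^{bt}V_1$ is affine in $b$, with slope $V_1'(0)\ne0$. Choose $b$ to make it zero.

Now $g_{1K}=O(t^3)$, while $g_{Kl}\ge ct$ for $1<l<K$ and small $t>0$. Apply Proposition 3 with $(i,j)=(1,K)$, $\ell(x)=w^\top x$ and a small nonzero $x_0\perp w$. The gradient condition follows from (4).

**Part (ii).** Here $A(t)=\tanh(t/2)$ and $B(t)=te^{-t^4}$, so

$$
D_\lambda(t)=h(t)-12\lambda^4t^2,\qquad h(t)=\frac{\cosh t}{\sinh^2t}-\frac1{t^2}.
$$

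This function is even, and $D_\lambda(0)=1/6$. By Lemma 1 and Theorem 2, it suffices to show that its positive zeros are simple.

At such a zero, $h(t)>0$. The function $t^2\cosh t/\sinh^2t$ has logarithmic derivative less than $2/t-1$, and it is less than $0.91$ at $t=3$. The zero therefore lies in $(0,3)$. It remains to show that $h'<0$ there, which is equivalent to

$$
J(t):=t^3(\cosh2t+3)-\sinh3t+3\sinh t>0 .
$$

The Taylor series of $J$ is odd and starts at $t^7$. The coefficient of $t^{2k+3}$ has the sign of

$$
(2k+1)(2k+2)(2k+3)4^k-27\cdot9^k+3,
$$

which is positive for $2\le k\le5$ and negative for $k\ge6$. Hence $J(t)/t^{14}$ decreases on $(0,\infty)$. Since $J(3)>1000$, we have $J>0$ on $(0,3]$.

**Part (iii).** Take $A(t)=ct\exp(-t^{m-1}-t^{2m})$ and $B(t)=ct\exp(-t^{2m})$, with $c>0$ so small that $|A|,|B|<1$. The activations $2\operatorname{artanh}A$ and $2\operatorname{artanh}B$ are regular, and

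$$
D_\lambda(t)=t^{m-3}\big[(m-1)(m-2)+2m(2m-1)(1-\lambda^{2m})t^{m+1}\big].
$$

Its order is $m-3$ at $0$ and at most $1$ elsewhere. By Lemma 1, the contact order is $m$ and is attained at $0$. Apply Theorem 2. ∎

#### A.2.3 Proof of Theorem 4(i)

By Proposition 2, it suffices to rule out $g_{ij}(\cdot,G)\equiv0$ for $i\ne j$. Suppose that this identity holds, and restrict it to a line $x=tv$ with $\eta_{0i}^\top v\ne\eta_{0j}^\top v$.

On this line, the frozen expert's gap between classes $i$ and $j$ is not identically zero. It equals $-e^{bt+\tau}$ times the adapter's gap, where $b=\beta^\top v$. The gap of the linear expert is meromorphic on $\mathbb C$. Therefore the gap $R$ of the tanh expert extends to a nonzero meromorphic function on $\mathbb C$.

Write the tanh logits as $h_l(t)=\tanh(\lambda_lt)$. By analytic continuation,

$$
e^{h_i}-e^{h_j}=R\sum_le^{h_l} \tag{6}
$$

outside a discrete subset of $\mathbb C$. Since $R\not\equiv0$, we have $\lambda_i\ne\lambda_j$, and we may assume $\lambda_i\ne0$.

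Let $t_1$ be a pole of $h_i$. Near $t_1$, each $h_l$ equals $\rho_l/(t-t_1)$ plus a holomorphic function. Here $\rho_l=1/\lambda_l$ if $t_1$ is a pole of $h_l$, and $\rho_l=0$ otherwise. Thus $\rho_l=\rho_i$ exactly when $\lambda_l=\lambda_i$.

The functions $e^{\rho/(t-t_1)}$ with distinct real $\rho$ are linearly independent over the meromorphic germs at $t_1$. This follows by comparing their growth as $t-t_1\downarrow0$. Collecting the terms of (6) with $\rho_l=\rho_i$ gives $R\equiv1/\#\{l:\lambda_l=\lambda_i\}$, which contradicts $R(0)=0$. ∎

#### A.2.4 Proof of Theorem 4(ii)

By Lemma 1 we may take $A(t)=\tanh(t/2)$ and $B(s)=\tanh(\frac12\tanh s)$. Both are odd, so $D_\lambda$ is even. Put

$$
s=|\lambda|t,\qquad \mu=\frac1{2|\lambda|},\qquad \nu=\mu^2,\qquad y=\tanh s,\qquad u=y^2 .
$$

The logarithmic derivatives of $A(t)$ and $B(s)$ with respect to $s$ are

$$
W_\mu=\frac{2\mu}{\sinh2\mu s},\qquad W=\frac{1-y^2}{\sinh y}.
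$$

Define $T_\mu(u)=-y^2\,dW_\mu/dy$ and $T(u)=-y^2\,dW/dy$. These functions are analytic on $[0,1)$, and

$$
D_\lambda(t)=\lambda^2\,\frac{1-u}{u}\,\big(T_\mu(u)-T(u)\big). \tag{7}
$$

Primes below denote derivatives in $u$.

**Step 1: the origin.** Write $yW_\mu=\sum_{k\ge0}e_ku^k$, so that $T_\mu=\sum_k(1-2k)e_ku^k$. Substitute $s=\operatorname{artanh}y$ in

$$
W_\mu=\frac1s-\frac{2\nu}3s+\frac{14\nu^2}{45}s^3-\frac{124\nu^3}{945}s^5+O(s^7).
$$

This gives $e_0=1$ and

$$
e_1=-\frac{2\nu+1}3,\qquad e_2=\frac{(\nu-1)(14\nu+4)}{45},\qquad e_3=\frac{(\nu-1)(44+170\nu-124\nu^2)}{945}. \tag{8}
$$

Similarly, $T(u)=1+\frac76u-\frac{67}{120}u^2+O(u^3)$. The linear terms of $T_\mu$ and $T$ agree only for $\nu=5/4$, and then $T_\mu-T=u^2/5+O(u^3)$.

By (7), the largest order of $D_\lambda$ at $0$ is $2$. By Lemma 1, the largest order in (3) at $t_0=0$ is $5$. It remains to prove that **$T_\mu-T$ has no zero of order at least $4$ in $(0,1)$, for any $\mu>0$.**

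**Step 2: inequalities for $T$.** For $a>1$ and $0\le u<1$, put $z=u/a$ and

$$
\Pi_a(u)=2(1+a)\sum_{k\ge1}(1-2k)(-z)^k=2(1+a)\frac{z(1-z)}{(1+z)^2}.
$$

Then $\Pi_a'$ has the sign of $1-3z$, and

$$
H(a,u):=-\Pi_a''(u)=\frac{12a(1+a)(a-u)}{(a+u)^4},\qquad
\Pi_a'''(u)=\frac{12a(1+a)(5a-3u)}{(a+u)^5}.
$$

Both expressions are positive, and both decrease strictly in $a$ on the range $z\le1/4$. Indeed, $a/(1+a)\le1/(1+z)$, so on that range

$$
a\,\partial_a\log H\le1+\frac1{1-z}-\frac3{1+z}<0,\qquad
a\,\partial_a\log\Pi_a'''\le2+\frac5{5-3z}-\frac5{1+z}<0 .
$$

Let $a_j=j^2\pi^2$. The partial fraction expansion

$$
\frac y{\sinh y}=1+2\sum_{j\ge1}(-1)^j\frac u{u+a_j}
$$

shows that, for $k\ge2$, the coefficient of $u^k$ in $yW$ is $\sum_j(-1)^{j+1}2(1+a_j)(-a_j)^{-k}$. Consequently,

$$
-T''(u)=\sum_{j\ge1}(-1)^{j+1}H(a_j,u),\qquad T'''(u)=\sum_{j\ge1}(-1)^{j+1}\Pi_{a_j}'''(u).
$$

Both series alternate, with terms strictly decreasing in size. Hence, on $[0,1)$,

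$$
0<-T''(u)<H(\pi^2,u),\qquad T'''(u)>0. \tag{9}
$$

Combining (9) with the Taylor coefficients at $0$ gives

$$
-T''\le\tfrac{67}{60},\qquad \tfrac1{20}\le T'\le\tfrac76,\qquad 1\le T\le1+\tfrac76u. \tag{10}
$$

**Step 3: the coefficients of $T_\mu$.** Let $0<\mu<2$, $\mu\ne1$ and $k\ge1$. The change of variable $y=\tanh s$ gives

$$
e_k=\operatorname*{Res}_{s=0}\ W_\mu(s)\,\frac{\coth^{2k-2}s}{\sinh^2s}.
$$

The integrand decays exponentially as $|\operatorname{Re}s|\to\infty$. Its counterclockwise integral around the strip $|\operatorname{Im}s|\le\pi/2$, divided by $2\pi\mathrm i$, is

$$
I_k=-\frac{2\mu\sin\pi\mu}{\pi}\int_{\mathbb R}\frac{\cosh2\mu\sigma}{\sinh^22\mu\sigma+\sin^2\pi\mu}\;\frac{\tanh^{2k-2}\sigma}{\cosh^2\sigma}\,d\sigma .
$$

For $\mu<1$, the only pole in the strip is $0$. For $1<\mu<2$, there are also poles at $\pm\mathrm i\pi/(2\mu)$, where $W_\mu$ has residue $-1$. Thus

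$$
\begin{aligned}
&e_k=I_k<0 &&\text{for }0<\mu<1,\\
&e_k=I_k+2(1+a)(-a)^{-k},\quad I_k>0,\quad a=\tan^2\tfrac{\pi}{2\mu}>1 &&\text{for }1<\mu<2.
\end{aligned} \tag{11}
$$

The sequence $(e_k)$ is bounded, so the Taylor series represents $T_\mu$ on all of $[0,1)$.

**Step 4: excluding a fourfold zero.** Suppose that $T_\mu$ and $T$ agree, together with their first three derivatives, at some $u\in(0,1)$. We reach a contradiction in each of four ranges of $\mu$.

*Case 1: $0<\mu\le1$.* For $\mu<1$, (11) shows that all Taylor coefficients of $T_\mu$ are positive. For $\mu=1$, we have $T_\mu=1+u$. In both cases $T_\mu''\ge0$, contradicting (9).

*Case 2: $1<\mu\le5/4$.* By the Cauchy–Schwarz inequality, $I_{k+1}^2\le I_kI_{k+2}$. So the positive sequence $\kappa_k=I_ka^k/(2(1+a))$ is log-convex.

Since $1<\nu\le25/16$, (8) gives $e_1<0<e_3$. By (11), this means $\kappa_1<1<\kappa_3$. Log-convexity then gives $\kappa_k>1$, and hence $e_k>0$, for all $k\ge3$. Therefore $T_\mu'''<0$, contradicting (9).

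*Case 3: $5/4<\mu<2$.* Here $1<a<\tan^2(2\pi/5)=5+2\sqrt5<\pi^2$. By (11), all nonconstant Taylor coefficients of $T_\mu-\Pi_a$ are negative. Thus $T_\mu'(u)=T'(u)>0$ forces $z=u/a<1/3$. Also $-T_\mu''(u)>H(a,u)$.

If $z\le1/4$, Step 2 gives $H(a,u)>H(\pi^2,u)$, contradicting (9). If $1/4<z<1/3$, we use $1/a\ge z$ to obtain

$$
H(a,u)=\frac{12}a\Big(1+\frac1a\Big)\frac{1-z}{(1+z)^4}\ge\frac{12z(1-z)}{(1+z)^3}\ge\frac98>\frac{67}{60}.
$$

The second inequality holds because $12z(1-z)/(1+z)^3$ first increases and then decreases on $[1/4,1/3]$, with endpoint values $144/125$ and $9/8$. This contradicts (10).

*Case 4: $\mu\ge2$.* Consider the functions of $s>0$

$$
q=\frac{T(u)}{\sinh^2s},\qquad q_\mu=\frac{T_\mu(u)}{\sinh^2s}=\frac{4\mu^2\cosh t}{\sinh^2t},\qquad t=2\mu s .
$$

At the supposed zero, $T_\mu'>0$. Therefore

$$
0<\frac{d}{ds}\log T_\mu=2\coth s-2\mu(2\coth t-\tanh t)<2\coth s-2\mu .
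$$

It follows that $u<1/\mu^2\le1/4$.

The quantity $M=q^{-1}\,d^2(\log q)/ds^2$ must equal its counterpart $M_\mu$ for $q_\mu$ at this point. We bound the two separately.

Direct differentiation gives $2-M_\mu=(1-r)^2(2+r)$, where $r=1/\cosh t$. This expression decreases in $r\in(0,1)$, and

$$
r\le r_1:=\frac1{\cosh4s}=\frac{(1-u)^2}{1+6u+u^2}.
$$

For $u<1/4$ we have $1-r_1\ge128u/41$ and $r_1\ge9/41$. Hence

$$
2-M_\mu\ge\Big(\frac{128}{41}\Big)^2\,\frac{91}{41}\,u^2>21u^2. \tag{12}
$$

For $M$, put $P=T'/T$. Then $d(\log q)/ds=-2/y+2y(1-u)P$, and a second differentiation gives

$$
2-M=\frac2T\Big[(T-1-uT')+uP(T-1)+3u^2P+2u^2(1-u)\Big(P^2-\frac{T''}T\Big)\Big].
$$

By (10), $0<P\le7/6$ and $T-1-uT'=-\int_0^uvT''(v)\,dv\le\frac{67}{120}u^2$. Bounding the other terms with (10) yields

$$
2-M\le2u^2\Big[\frac{67}{120}+\frac{49}{36}+\frac72+2\Big(\frac{49}{36}+\frac{67}{60}\Big)\Big]=\frac{83}4u^2<21u^2 .
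$$

This contradicts (12).

So $D_\lambda$ has order at most $3$ away from the origin. By Lemma 1 and Step 1, the contact order is $5$ and is attained at $0$. Theorem 2 gives the rate. ∎

#### A.2.5 Proof of Proposition 4

Put $t=\eta_{01}^\top x$, and take $\beta=0$, $\tau=0$ and $v_l=l\,\eta_{01}$. The Vandermonde system

$$
\phi'(0)\sum_{l=1}^Nc_l\,l=-1,\qquad \sum_{l=1}^Nc_l\,l^k=0\quad(2\le k\le N)
$$

has a solution. The adapter's logit is then $-t+O(t^{N+1})$, so $g_{12}=O(t^{N+1})$. At a small nonzero $x_0\perp\eta_{01}$, the gradient of $g_{12}$ in $v_l$ is nonzero for any $l$ with $c_l\ne0$. Apply Proposition 3 with $m=N+1$. ∎

## Appendix B. Proofs of the Auxiliary Results

### B.1 Proof of Proposition 1

**Step 1: a Bernstein inequality.** Inequalities of the following kind are known for analytic families; see [13]. We include a short proof.

Let $\theta=(G,G')$ range over a closed ball $\Theta\supseteq\Xi\times\Xi$, and put $Q(x,\theta)=p_G(\cdot|x)-p_{G'}(\cdot|x)$. Define

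$$
N_0(\theta)=\max_{\mathcal X_0}\|Q\|,\qquad N_1(\theta)=\max_{\mathcal X}\big(\|Q\|+\|\nabla_xQ\|\big).
$$

We claim that $N_1\le CN_0$ on $\Theta$. Otherwise the bounded subanalytic set

$$
S=\{(\theta,\delta)\in\Theta\times(0,1):N_0(\theta)<\delta N_1(\theta)\}
$$

has a limit point with $\delta=0$. The curve selection lemma [14] says that each point in the closure of a subanalytic set is the value at $\rho=0$ of an analytic arc that lies in the set for small $\rho>0$. Let $(\theta(\rho),\delta(\rho))$ be such an arc, with $\delta(0)=0$.

Since $N_1>0$ on $S$, the function $Q(x,\theta(\rho))$ is not identically zero. It therefore equals $\rho^k\widetilde Q(x,\rho)$, where $\widetilde Q$ is analytic and $\widetilde Q(\cdot,0)\not\equiv0$. By analyticity, $\widetilde Q(\cdot,0)$ does not vanish identically on $\mathcal X_0$. So $N_0/N_1$ has a positive limit along the arc, contradicting $\delta(\rho)\to0$.

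**Step 2: entropy.** By Step 1, $\|Q\|\ge N_0/2$ at all points of $\mathcal X_0$ within a fixed distance of a maximizer over $\mathcal X_0$. Hence, for a fixed finite net $\{x_j\}$ of $\mathcal X_0$ and uniformly in $\theta$,

$$
\|Q\|_\infty\asymp\|Q\|_{L^2(P_X)}\asymp\max_j\|Q(x_j,\theta)\| .
$$

All class probabilities are bounded below. These quantities are therefore also comparable to the Hellinger distance $d_H$ between the joint laws of $(X,Y)$.

Evaluation on the net is thus a bi-Lipschitz embedding of the set of densities into a Euclidean space. For $\varepsilon\le\delta$, a Hellinger ball of radius $\delta$ in the model can be covered by $(C\delta/\varepsilon)^C$ uniform balls of radius $\varepsilon$. The same bound holds for brackets of the corresponding functions $\sqrt{(p_{G'}+p_G)/2}$. Their local bracketing entropy integral is at most $C\delta$, uniformly in $G$.

Theorem 7.4 of [15] states the following. If this integral is bounded by $\Psi(\delta)\ge\delta$, the ratio $\Psi(\delta)/\delta^2$ is nonincreasing, and $\sqrt n\,\delta_n^2\ge c_0\Psi(\delta_n)$ for a universal constant $c_0$, then

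$$
\mathbb P_G\big(d_H(p_{\widehat G_n},p_G)>\delta\big)\le c_0\,e^{-n\delta^2/c_0^2}\qquad\text{for all }\delta\ge\delta_n.
$$

Take $\Psi(\delta)=C\delta$ and $\delta_n=c_0C/\sqrt n$. Integrating the tail and using the equivalence of distances proves the proposition. ∎

### B.2 Proof of Proposition 2

Let $\widehat\varepsilon=\|p_{\widehat G_n}-p_G\|_\infty$. If the Bayes label at $x$ is $i$ and $\widehat\psi_n(x)=j$, the loss at $x$ is $g_{ij}(x,G)\le2\widehat\varepsilon$. As in [11], it follows that

$$
\mathcal E_G(\widehat\psi_n)\le2\widehat\varepsilon\sum_{i<j}P_X\big(|g_{ij}(X,G)|\le2\widehat\varepsilon\big). \tag{13}
$$

Together with Proposition 1, this gives the bound $n^{-1/2}$.

Now suppose that all orders are at most $m$. At each $(x,G)\in\mathcal X\times\Xi'$ there are a unit vector $v$ and an integer $k\le m$ with $\partial_v^kg_{ij}(x,G)\ne0$. This derivative stays bounded away from zero on a product of balls around $(x,G)$. Finitely many such products cover $\mathcal X\times\Xi'$.

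The sublevel lemma [16] states that if $k\ge1$ and $|h^{(k)}|\ge c$ on an interval, then $\{|h|\le\varepsilon\}$ has length at most $C_k(\varepsilon/c)^{1/k}$. Apply it on lines parallel to $v$. Products with $k=0$ contribute nothing for small $\varepsilon$. Fubini's theorem and the bounded density give

$$
\sup_{G\in\Xi'}P_X\big(|g_{ij}(X,G)|\le\varepsilon\big)\le C\varepsilon^{1/m}\qquad\text{for all }\varepsilon>0.
$$

Insert this bound in (13), and use Proposition 1 with $r=1+1/m$.

Finally, the order is upper semicontinuous in $(x,G)$. If no $g_{ij}(\cdot,G)$ vanishes identically, the order is finite everywhere, and hence bounded on the compact set $\mathcal X\times\Xi'$. ∎

### B.3 Proof of Proposition 3

We use Le Cam's two-point method. Choose a parameter direction $V$ and a small ball $U\subset\mathcal X_0$ around $x_0$ such that $\partial_Vg_{ij}(x,G)\ge1$ for $x\in U$ and $G$ near $G_\circ$. Put

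$$
\varepsilon=n^{-1/2},\qquad G_\pm=G_\circ\pm\varepsilon V,\qquad S=\{x\in U:\delta\le\ell(x)\le2\delta\},
$$

where $C(2\delta)^m=\varepsilon/2$. If $g_{ij}(\cdot,G_\circ)\equiv0$, let $\delta$ instead be a small constant. In both cases $P_X(S)\gtrsim\delta$ and $\varepsilon=o(\delta)$.

For large $n$, we have $G_\pm\in\Xi$, and at every $x\in S$:

- label $j$ loses at least $\varepsilon/2$ under $G_+$;
- label $i$ loses at least $\varepsilon/2$ under $G_-$;
- every other label loses at least $c\delta-O(\varepsilon)\ge\varepsilon/2$ under both.

Therefore $\mathcal E_{G_+}(\psi)+\mathcal E_{G_-}(\psi)\gtrsim\varepsilon\delta$ for every classifier $\psi$.

The class probabilities are bounded below and Lipschitz in $G$, so the two sample laws satisfy $\mathrm{KL}(P_+^n\,\|\,P_-^n)\lesssim n\varepsilon^2=1$. The inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P\|P')}$ [17, Lemma 2.6] now gives $\mathcal R_n\gtrsim\varepsilon\delta$. This is of order $n^{-(m+1)/(2m)}$ in the first case and $n^{-1/2}$ in the second. ∎
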